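\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}

\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathrm{G}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{One Extra State per Edge Makes a Network\\
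Output Controllable for All Input-Accessible Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a directed network whose nodes are replaced by single-input
single-output linear systems of higher order, and ask whether these systems
can be chosen before the weights are known, so that the node outputs are
controllable for \emph{every} choice of edge and input weights that leaves
all nodes accessible from the input. We prove that this is possible on every
graph. Assign each edge to one of its endpoints and give each node one extra
state per assigned edge: then almost all local dynamics of these orders have
the property, even with a single input. The count is necessary on two-layer
graphs and, if complex weights are allowed, on all acyclic graphs. For real
weights on any graph, it is optimal within a factor of four. It follows that
order $\delta+1$ is sufficient, and in the worst case necessary, for maximum
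in-degree $\delta$, and that the least number of higher-order nodes is the
vertex cover number. The same guarantee for state controllability is
impossible as soon as one node has two in-neighbors.
\end{abstract}

\begin{IEEEkeywords}
Linear network systems, output controllability, strong structural
controllability, higher-order dynamics
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

In a large interconnected system, it is often known which units can interact
but not how strongly they do. Structural controllability
\cite{Lin,LSB} handles this uncertainty by certifying controllability for
almost all values of the weights. The exceptional values need not be exotic,
since equal weights or a symmetry may produce them. Strong structural
controllability \cite{MY} removes the exceptions, at a price in actuators.
For first-order nodes with arbitrary self-loops, the driver nodes must form
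a zero forcing set \cite{MZC,TD}, so a $k\times k$ grid requires $k$ of them
\cite{AIM}.

The dynamics inside the nodes is a second resource. Cowan et al.\
\cite{Cowan} showed that generic nodal dynamics makes any input-accessible
network structurally controllable. Peruzzo, Baggio and Ticozzi \cite{PBT}
treat the order of the nodes as a design variable. They replace nodes by
higher-order subsystems, keep one scalar output per node, and require only
the outputs to be controllable. They show that this can reduce the number of
nodes to be modified and, in some topologies, remove the need for
heterogeneity. In both works the conclusion holds for generic weights.

Here we ask whether the states that the model of \cite{PBT} leaves out of
the output can be used to eliminate the exceptional weights altogether. The
local dynamics is fixed first. An adversary who knows it then chooses all
edge weights, may delete edges, and decides where the input enters, subject
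only to input accessibility. We call the local dynamics \emph{universal} if
the outputs remain controllable whatever the adversary does. Each node
receives only the weighted sum of its incoming signals, so it cannot protect
itself by ignoring an edge.

Our main result is that one extra state per edge suffices on every graph,
for almost every choice of the local transfer functions
(Theorem~\ref{thm:main}). The required order thus depends on the density of
the graph and not on its size. Nodes of order five, for example, make a grid
of any size output controllable from any one node, for all nonzero weights.
Conversely, no universal choice can violate the count on a two-layer graph
or, for complex weights, on an acyclic graph (Theorem~\ref{thm:lower}). For
real weights on an arbitrary graph, we determine the least number of
higher-order nodes exactly and the least number of extra states within a
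factor of four (Corollary~\ref{cor:cost}).

The closest works on guarantees for all weights are
\cite{Jia,Ni,Zhao,vW}. Jia et al.\ \cite{Jia} test strong structural
controllability of networks of single-input single-output nodes of any
order, and \cite{Ni,Zhao} treat multivariable nodes and matrix weights.
These papers concern the full state. Van Waarde et al.\ \cite{vW} give
conditions for strong controllability of a set of target nodes in a
first-order network. Our problem differs in that the local dynamics is
designed and only the outputs are controlled. The second feature is
essential (Proposition~\ref{prop:state}). As for the method, passing from
``generic'' to ``all'' by counting parameters is classical
\cite{HS,Sontag}. The difficulty is to show that each extra state imposes
an independent condition on the adversary. For this we view a choice of
local dynamics as a rational curve, and use the known principle that
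adjoint divisors bound the dimension of families of such curves
\cite{Kollar,LT}. The particular bound we need is proved in the Appendix.

Sec.~\ref{sec:model} states the problem. Sec.~\ref{sec:tools} collects the
auxiliary results. Sec.~\ref{sec:main} contains the main theorems and two
case studies, and Sec.~\ref{sec:conclusion} concludes with open questions.

\noindent\textbf{Notation.} The symbol $\FF$ stands for $\RR$ or $\CC$. We
write $\supp v$ for the set of positions of the nonzero entries of $v$,
$\mathbf 1$ for the all-ones vector, and $f\equiv0$ if $f$ vanishes
identically. The complex projective line is $\PP^1=\CC\cup\{\infty\}$. A
property holds for \emph{almost every} point of $\RR^N$ if it holds outside
a proper algebraic subset.

\section{Models and problem}\label{sec:model}

\subsection{Networks with unknown weights}

Let $\GG=(\Vc,\Ec)$ be a directed graph without self-loops, with
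$\Vc=\{1,\dots,n\}$. The pair $(j,i)$ denotes an edge from $j$ to $i$. The
original network is
\begin{equation}\label{eq:orig}
\dot x_i=\sum_{j}a_{ij}x_j+b_iu,\qquad i\in\Vc,
\end{equation}
where $u(t)$ has $m\ge1$ components. Throughout, $A=[a_{ij}]$ satisfies
$a_{ij}=0$ for $(j,i)\notin\Ec$. Its other entries, and the $n\times m$
matrix $B$ with rows $b_i$, are arbitrary and may vanish. For $m=1$ we write
$b$ in place of $B$.

The pair $(A,B)$ is \emph{input-accessible} if every node can be reached
from some node $i$ with $b_i\neq0$ along edges of nonzero weight. An
inaccessible node is not influenced by the input, so this assumption cannot
be dropped.

\subsection{Universal local dynamics}

We replace the integrator at node $i$ by a system of order $\hat n_i\ge1$:
\begin{equation}\label{eq:ext}
\hat\Sigma:\ \begin{cases}
\dot{\hat x}_i=\hat a_i\hat x_i
  +\hat e_i\big(\sum_j a_{ij}\hat y_j+b_iu\big),\\
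\hat y_i=\hat c_i\hat x_i,
\end{cases}
\end{equation}
where $\hat a_i\in\RR^{\hat n_i\times\hat n_i}$ and
$\hat e_i,\hat c_i^\top\in\RR^{\hat n_i}$. This is the extended system of
\cite{PBT} with interconnection blocks $a_{ij}\hat e_i\hat c_j$ and input
blocks $\hat e_ib_i$. Let $\hat n=\sum_i\hat n_i$, and let
$\hat A,\hat B,\hat C$ be the matrices of $\hat\Sigma$. The system is
\emph{output controllable} if
$\hat C[\hat B\ \hat A\hat B\ \cdots\ \hat A^{\hat n-1}\hat B]$ has rank $n$.

This property depends on the local systems only through their transfer
functions
\[
g_i(s)=\hat c_i(sI-\hat a_i)^{-1}\hat e_i=\frac{p_i(s)}{q_i(s)},
\]
where $q_i(s)=\det(sI-\hat a_i)$ and $\deg p_i<\hat n_i$. We call the vector
$\theta\in\RR^{2\hat n}$ of free coefficients of all the $p_i$ and $q_i$ a
\emph{design}, and write $g=(g_1,\dots,g_n)$, or $g_\theta$ when needed.
Every $\theta$ is realized by local systems in companion form. In the proofs
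we also use complex designs $\theta\in\CC^{2\hat n}$.

\begin{definition}
A design is \textbf{$\FF$-universal} for $\GG$ if $\hat\Sigma$ is output
controllable for every $m\ge1$ and every input-accessible pair $(A,B)$ with
entries in $\FF$. We say \textbf{universal} for $\RR$-universal.
\end{definition}

A $\CC$-universal design is universal. In turn, a universal design gives
output controllability for all nonzero weights, as in the strong structural
setting, from any set of driver nodes that reaches the whole graph. Our
problem is to find the orders for which universal designs exist.

We first show that the question must be posed for the outputs.

\begin{proposition}\label{prop:state}
Suppose that some node of $\GG$ has two in-neighbors. For any local systems
in \eqref{eq:ext}, there is a real input-accessible pair $(A,b)$ for which
$(\hat A,\hat B)$ is not controllable.
\end{proposition}
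\begin{proof}
If two of the matrices $\hat a_l$ share an eigenvalue, then $A=0$,
$b=\mathbf 1$ is such a pair by the PBH test. Otherwise, let $j,k$ be
in-neighbors of $i$, and let $\xi^\top\hat a_i=\lambda\xi^\top$ with
$\xi\ne0$. Three complex numbers are dependent over $\RR$, so there is a
real $(b_i,a_{ij},a_{ik})\neq0$ with
\[
b_i+a_{ij}g_j(\lambda)+a_{ik}g_k(\lambda)=0.
\]
Set the other entries of $A$ to $0$ and the other entries of $b$ to $1$.
The pair is input-accessible. Take the row vector with block $\xi^\top$ at
node $i$, blocks
$a_{il}(\xi^\top\hat e_i)\hat c_l(\lambda I-\hat a_l)^{-1}$ at $l=j,k$, and
zeros elsewhere. It is a left eigenvector of $\hat A$ that annihilates
$\hat B$.
\end{proof}

\section{Analysis of the extended system for arbitrary weights}
\label{sec:tools}

\subsection{Walk functions and universality}

For $A$ as above and vectors $b,\eta$ of length $n$, define the
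\emph{walk function}
\begin{equation}\label{eq:phi}
\varphi(z)=\eta^\top(I-ZA)^{-1}Zb,\quad Z=\diag(z_1,\dots,z_n).
\end{equation}
It is rational, regular at the origin, and $\varphi(0)=0$. Its Taylor series
is the sum, over the walks $i_1\to\dots\to i_\ell$ of $\GG$ with $\ell\ge1$,
of the terms
\begin{equation}\label{eq:walk}
\eta_{i_\ell}a_{i_\ell i_{\ell-1}}\cdots a_{i_2i_1}b_{i_1}\;
z_{i_1}\cdots z_{i_\ell}.
\end{equation}

\begin{lemma}\label{lem:walk}
We have $\varphi\not\equiv0$ if and only if some path with nonzero weights,
possibly a single node, leads from $\supp b$ to $\supp\eta$. Moreover, for a
design over $\FF$ the following are equivalent:
\begin{enumerate}[(i)]
\item the design is not $\FF$-universal;
\item $\varphi(g(s))\equiv0$ for some $(A,b,\eta)$ over $\FF$ with $(A,b)$
input-accessible and $\eta\neq0$;
\item $\varphi(g(s))\equiv0$ for some $(A,b,\eta)$ over $\FF$ with
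$\varphi\not\equiv0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If there is no such path, all terms \eqref{eq:walk} vanish. Otherwise take a
shortest one. Any nonzero term with the same monomial comes from a walk of
the same length on the same nodes. That walk is also shortest, so it visits
these nodes in order of their distance from $\supp b$. It is therefore the
same path, and the monomial does not cancel.

The transfer matrix of $\hat\Sigma$ is $(I-ZA)^{-1}ZB$ evaluated at
$z=g(s)$. Output controllability fails exactly when some constant
$\eta^\top\neq0$ annihilates it. Thus (ii) implies (i). Given (i), choose
$v\in\FF^m$ with $b_iv\neq0$ for all nonzero rows $b_i$ of $B$. Then $b=Bv$
gives (ii). The first part of the lemma shows that (ii) implies (iii).

Assume (iii), and let $\Sc$ be the set of nodes reachable from $\supp b$
along edges of nonzero weight. It meets $\supp\eta$. For each $i\notin\Sc$,
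set $\eta_i$ and the weights of the edges leaving $i$ to zero, and set
$b_i=1$. This leaves $\varphi$ unchanged and gives (ii).
\end{proof}

The next lemma will drive an induction on the number of nodes. We write
$\GG-i$ for the graph with node $i$ deleted, and regard the empty design as
$\CC$-universal.

\begin{lemma}\label{lem:delete}
Suppose that the restriction of a complex design to $\GG-i$ is
$\CC$-universal. Let $\varphi$ be a walk function of $\GG$ that vanishes
whenever $z_j=g_j(s)$ for all $j\neq i$, with $|s|$ large and $|z_i|$ small.
Then $\varphi\equiv0$.
\end{lemma}
\begin{proof}
Splitting each walk at its visits to $i$ gives
\begin{equation}\label{eq:split}
\varphi=\varphi_0+
\frac{z_i\,(b_i+\varphi_1)(\eta_i+\varphi_2)}{1-z_i\varphi_3},
\end{equation}
where $\varphi_0,\dots,\varphi_3$ are walk functions of $\GG-i$. Explicitly,
let $\alpha$ be the $i$-th column of $A$ and $\beta^\top$ its $i$-th row.
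The four functions correspond to the vector pairs $(b,\eta)$, $(b,\beta)$,
$(\alpha,\eta)$ and $(\alpha,\beta)$, with the $i$-th entries removed.

Taking $z_i=0$ gives $\varphi_0(g(s))\equiv0$, so $\varphi_0\equiv0$ by
Lemma~\ref{lem:walk}. Hence one of $b_i+\varphi_1(g(s))$ and
$\eta_i+\varphi_2(g(s))$ vanishes identically. In the first case, letting
$s\to\infty$ gives $b_i=0$, and then $\varphi_1\equiv0$ by
Lemma~\ref{lem:walk}. In the second, we find likewise that $\eta_i=0$ and
$\varphi_2\equiv0$. Either way $\varphi\equiv0$.
\end{proof}

\subsection{Designs as rational curves}

Let $\Theta\subset\CC^{2\hat n}$ be the dense Zariski open set of designs in
which $p_i$ and $q_i$ are coprime for each $i$. Every $\theta\in\Theta$
defines a curve $g_\theta:\PP^1\to(\PP^1)^n$ with nonconstant coordinates
and $g_\theta(\infty)=0$.

A subvariety of $(\PP^1)^n$ is a \emph{cylinder in direction $i$} if
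membership in it does not depend on $z_i$. The \emph{$i$-th axis} is the
line $\{z:z_j=0\text{ for all }j\ne i\}$.

\begin{proposition}\label{prop:curves}
Let $M\subseteq\Theta$ be an irreducible locally closed subvariety, and let
$X$ be the Zariski closure of $\bigcup_{\theta\in M}g_\theta(\PP^1)$. If $X$
is not a cylinder in any direction and contains exactly $\kappa$ axes, then
\[
\dim M\le\hat n+\kappa .
\]
\end{proposition}

The proof is given in the Appendix. Since $\dim\Theta=2\hat n$, the bound
says that a relation which involves every node imposes at least
$\hat n-\kappa$ independent conditions on the design.

\section{The order needed for universality}\label{sec:main}

\subsection{How to count the extra states}

For $\Sc\subseteq\Vc$, let $\Ec(\Sc)$ be the set of edges with both ends in
$\Sc$. The relevant condition on the orders is
\begin{equation}\label{eq:count}
\sum_{i\in\Sc}(\hat n_i-1)\ \ge\ |\Ec(\Sc)|
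\quad\text{for all }\Sc\subseteq\Vc.
\end{equation}
By Hall's theorem (see also \cite{Hakimi}), \eqref{eq:count} holds if and
only if each edge can be assigned to one of its endpoints so that node $i$
receives at most $\hat n_i-1$ edges. It can therefore be checked by
bipartite matching. In particular, it holds when $\hat n_i-1$ is the
in-degree of $i$.

\subsection{Universal designs on arbitrary graphs}

\begin{theorem}\label{thm:main}
If the orders satisfy \eqref{eq:count}, then almost every design
$\theta\in\RR^{2\hat n}$ is $\CC$-universal, and hence universal, for $\GG$.
\end{theorem}
\begin{proof}
We show by induction on $n$ that the complex designs which are not
$\CC$-universal lie in a proper algebraic subset of $\CC^{2\hat n}$. This
suffices, since $\RR^{2\hat n}$ is Zariski dense. The case $n=0$ is vacuous.
Condition \eqref{eq:count} passes to each $\GG-i$. Hence there is a nonempty
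Zariski open set $\Theta^\circ\subseteq\Theta$ of designs whose restrictions
to all the graphs $\GG-i$ are $\CC$-universal.

\textbf{Step 1: counting the weights.} Consider a triple $(A,b,\eta)$ with
$(A,b)$ input-accessible and $\eta\ne0$. For an invertible diagonal matrix
$\Lambda$, the triple $(\Lambda A\Lambda^{-1},\Lambda b,\Lambda^{-1}\eta)$
has the same walk function. By accessibility, there is a spanning forest of
edges of nonzero weight, directed away from roots in $\supp b$. Working
outward from the roots, we choose $\Lambda$ so that the entries of $b$ at
the roots and the weights of the forest edges become $1$. This fixes $n$
entries. Scaling $\eta$, which only scales $\varphi$, fixes one more.

There are finitely many choices of the supports and of the normalized
entries. For each choice, the normalized triples form a variety $T$, a
product of copies of $\CC\setminus\{0\}$. Put $\Jc=\supp b\cap\supp\eta$.
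Since $|\supp b|+|\supp\eta|\le n+|\Jc|$, we have
\begin{align}
\dim T&=|\supp A|+|\supp b|+|\supp\eta|-n-1\notag\\
&\le|\Ec|+|\Jc|-1.\label{eq:dimT}
\end{align}
By Lemma~\ref{lem:walk}, the walk function $\varphi_t$ of every $t\in T$ is
nonzero. Define
\[
\Gamma_T=\{(t,\theta)\in T\times\Theta^\circ:
\varphi_t(g_\theta(s))\equiv0\}.
\]
This set is Zariski closed in $T\times\Theta^\circ$, because the
coefficients of the expansion of $\varphi_t(g_\theta(s))$ at infinity are
polynomials in $(t,\theta)$. By Lemma~\ref{lem:walk}, every design in
$\Theta^\circ$ that is not $\CC$-universal lies in the projection of some
$\Gamma_T$.

\textbf{Step 2: counting the designs.} Fix $t\in T$ and an irreducible
component $M$ of the fiber of $\Gamma_T$ over $t$. Let $X$ be as in
Proposition~\ref{prop:curves}. The numerator $\eta^\top\adj(I-ZA)Zb$ of
$\varphi_t$ vanishes on $X\cap\CC^n$. Thus $\varphi_t$ vanishes on $X$ near
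the origin.

If $X$ were a cylinder in direction $i$, then Lemma~\ref{lem:delete},
applied to any $\theta\in M$, would give $\varphi_t\equiv0$. So $X$ is not a
cylinder in any direction. Next, the restriction of $\varphi_t$ to the
$i$-th axis is $\eta_ib_iz_i$. Hence $X$ does not contain this axis when
$i\in\Jc$. Proposition~\ref{prop:curves} yields
\begin{equation}\label{eq:dimM}
\dim M\le\hat n+n-|\Jc|.
\end{equation}

\textbf{Step 3: comparing the counts.} When we add \eqref{eq:dimT} and
\eqref{eq:dimM}, the terms $|\Jc|$ cancel:
\[
\dim\Gamma_T\le\hat n+n+|\Ec|-1\le2\hat n-1.
\]
The last inequality is \eqref{eq:count} for $\Sc=\Vc$. Therefore the
projections of the finitely many sets $\Gamma_T$, together with the
complement of $\Theta^\circ$, lie in a proper algebraic subset of
$\CC^{2\hat n}$.
\end{proof}

\begin{remark}
Under \eqref{eq:count}, every nonempty open set of designs contains
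universal ones. The nodes may thus be taken stable, or arbitrarily close in
their coefficients to nonminimal realizations of the integrators in
\eqref{eq:orig}. Theorem~\ref{thm:main} also holds when $\GG$ has
self-loops of unknown weight, each counted as an edge. In the proof,
$\varphi_3$ becomes $a_{ii}+\varphi_3$ in \eqref{eq:split}, and the
restriction to the $i$-th axis becomes $\eta_ib_iz_i/(1-a_{ii}z_i)$.
\end{remark}

\subsection{Necessity of the extra states}

We now give lower bounds that hold for every design, however special. For
disjoint $\Lc,\Rc\subseteq\Vc$, let $\Ec(\Lc,\Rc)$ be the set of edges from
$\Lc$ to $\Rc$. We call $\GG$ \emph{two-layer} if $\Ec=\Ec(\Lc,\Rc)$ for
some such pair.

\begin{theorem}\label{thm:lower}
Consider any real design on $\GG$.
\begin{enumerate}[(i)]
\item If it is universal, then for all disjoint $\Lc,\Rc\subseteq\Vc$,
\begin{equation}\label{eq:cut}
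\sum_{i\in\Lc\cup\Rc}(\hat n_i-1)\ge|\Ec(\Lc,\Rc)|.
\end{equation}
\item If it is $\CC$-universal and $\GG$ is acyclic, then \eqref{eq:count}
holds.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\Sc\subseteq\Vc$, put $\hat n_\Sc=\sum_{i\in\Sc}\hat n_i$. Consider the
polynomials $\psi$ in $(z_i)_{i\in\Sc}$ that have degree at most one in each
variable and no constant term. For each of them, $\psi(g(s))$ is strictly
proper with denominator $\prod_{i\in\Sc}q_i$. Hence the linear map
$\Phi_\Sc:\psi\mapsto\psi(g(s))$ has rank at most $\hat n_\Sc$.

We first prove (i). If \eqref{eq:cut} fails and $\Sc=\Lc\cup\Rc$, then
$|\Sc|+|\Ec(\Lc,\Rc)|>\hat n_\Sc$. So $\ker\Phi_\Sc$ contains a nonzero real
polynomial
\[
\psi=\sum_{i\in\Sc}\gamma_iz_i
+\sum_{(j,i)\in\Ec(\Lc,\Rc)}\gamma_{ij}z_iz_j .
\]
Take $(b_j,\eta_j)=(1,\gamma_j)$ for $j\in\Lc$,
$(b_i,\eta_i)=(\gamma_i,1)$ for $i\in\Rc$, and $a_{ij}=\gamma_{ij}$ on
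$\Ec(\Lc,\Rc)$. Set all other entries to zero. The walk function of this
triple is $\psi$, so the design is not universal by Lemma~\ref{lem:walk}.

We now prove (ii). Suppose that $\Sc$ violates \eqref{eq:count}, and let
$\mathcal C$ be the set of walk functions of the complex triples supported
on $\Sc$. Since $\GG$ is acyclic, every walk is a path and distinct paths
have distinct node sets. Thus $\mathcal C$ lies in the domain of
$\Phi_\Sc$, and it is the image of the polynomial map whose components are
the path coefficients in \eqref{eq:walk}.

We claim that $\mathcal C$ is Zariski closed. Let the diagonal matrices act
on the triples as in Step~1 above. A monomial in the entries of
$(A,b,\eta)$ is invariant exactly when its exponents form a nonnegative
integer flow, which enters through $b$, leaves through $\eta$, and is
conserved at each node. In an acyclic graph such a flow is a sum of paths.
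So the path coefficients generate the ring of invariants. For a linear
action of a reductive group, the map given by generators of the invariant
ring has closed image \cite[Ch.~1, \S2]{GIT}. This proves the claim.

The variety $\mathcal C$ is irreducible and contains $0$. Its dimension is
at least $|\Sc|+|\Ec(\Sc)|$, because when $b_i=1$ on $\Sc$ the coefficients
of $\varphi$ include all the $\eta_i$ and $\eta_ia_{ij}$. This number
exceeds $\hat n_\Sc$, so $\mathcal C\cap\ker\Phi_\Sc$ has positive dimension
and contains a nonzero element. By Lemma~\ref{lem:walk}, the design is not
$\CC$-universal.
\end{proof}

On a two-layer graph \eqref{eq:cut} is equivalent to \eqref{eq:count}, so
the two theorems give the following characterization.

\begin{corollary}\label{cor:exact}
Let $\GG$ be two-layer and $\FF=\RR$, or let $\GG$ be acyclic and
$\FF=\CC$. If \eqref{eq:count} holds, almost every design is
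$\FF$-universal. If it fails, no design is.
\end{corollary}

\begin{remark}\label{rem:real}
The acyclic case does not extend to real weights. On the path
$1\to2\to3$, take $g_1=1/(s+1)$, $g_2=1/(s^2+1)$ and $g_3=1/(s+2)$, which
violates \eqref{eq:count}. Here
\begin{align*}
\varphi={}&\eta_1b_1z_1+\eta_3b_3z_3\\
&+z_2(b_2+a_{21}b_1z_1)(\eta_2+\eta_3a_{32}z_3).
\end{align*}
If $\varphi(g(s))\equiv0$, one of the two parentheses vanishes at
$s=\sqrt{-1}$. Since $g_1$ and $g_3$ are not real at that point, for real
weights both coefficients of that parenthesis are zero. It follows that
$\eta_1b_1=\eta_3b_3=0$ and $\varphi\equiv0$. So the design is universal.
\end{remark}

\subsection{The cost of universality for real weights}

Let $\rho=\max_{\Sc\neq\emptyset}|\Ec(\Sc)|/|\Sc|$ be the density of $\GG$.
A \emph{vertex cover} is a set of nodes that contains an endpoint of every
edge.

\begin{corollary}\label{cor:cost}
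For any graph $\GG$, minimizing over all universal designs,
\begin{enumerate}[(i)]
\item the least number $\hat n-n$ of extra states is between $|\Ec|/4$ and
$|\Ec|$;
\item the least value of $\max_i\hat n_i$ is between $1+\rho/4$ and
$1+\lceil\rho\rceil$;
\item the least number of nodes with $\hat n_i>1$ is the size of a minimum
vertex cover.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. For (i), assign each
edge to its head. For (ii), take $\hat n_i=1+\lceil\rho\rceil$. For (iii),
assign each edge to an endpoint in the cover.

A uniformly random partition of $\Sc$ into $\Lc$ and $\Rc$ puts each edge of
$\Ec(\Sc)$ in $\Ec(\Lc,\Rc)$ with probability $1/4$. Hence \eqref{eq:cut}
implies $\sum_{i\in\Sc}(\hat n_i-1)\ge|\Ec(\Sc)|/4$, which gives the lower
bounds in (i) and (ii). Applying \eqref{eq:cut} to the two ends of an edge
shows that they cannot both have order one, which completes (iii).
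\end{proof}

In (iii), the first-order nodes are also designed and are in general
heterogeneous. As examples of (ii), with every link taken in both
directions, order $5$ suffices on square grids and order $7$ on all planar
graphs, whatever their degrees. If the in-degrees are at most $\delta$,
then $\rho\le\delta$ and order $\delta+1$ suffices. The two cases below show
that this last bound is sharp for each $\delta\geq1$.

\subsubsection{Case study I. Complete two-layer network}
Let $|\Lc|=\delta$ and $|\Rc|=\delta^2$, with all edges from $\Lc$ to $\Rc$
present. The maximum in-degree is $\delta$.

\begin{proposition}
On this network, no design with all orders at most $\delta$ is universal.
\end{proposition}
\begin{proof}
There are $\delta^3$ edges and at most
$(\delta-1)(\delta+\delta^2)=\delta^3-\delta$ extra states, so
\eqref{eq:cut} fails.
\end{proof}

\subsubsection{Case study II. Regular networks}
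Let every node have in-degree $\delta$, as in a cycle, a toroidal grid or a
complete graph. Then $n>\delta$. For almost every design with all orders
equal to $\delta+1$, the output controllability matrix has rank $n$ for all
input-accessible weights. With one state fewer per node, the rank can drop
to a value independent of $n$, even though no weight vanishes.

\begin{proposition}
Suppose that all in-degrees and all orders equal $\delta$. For almost every
design there is a real $A$, nonzero on every edge, such that with
$b=\mathbf 1$ the output controllability matrix has rank $\delta$.
\end{proposition}
\begin{proof}
For almost every design and each $i$, the numerators $p_j$ of the
in-neighbors of $i$ form a basis of the polynomials of degree less than
$\delta$. Given a real monic polynomial $\chi$ of degree $\delta$, define
$A$ by
\[
q_i-\chi=\sum_{j:(j,i)\in\Ec}a_{ij}p_j,\qquad i\in\Vc.
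\]
Each edge weight is a nonconstant affine function of the coefficients of
$\chi$, so we can choose $\chi$ to make all of them nonzero. The functions
$y_i=p_i/\chi$ satisfy $y_i=g_i(\sum_ja_{ij}y_j+1)$. They are therefore the
transfer functions from the input to the outputs. The rank in question is
the dimension of their real span, which is $\delta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Higher-order local dynamics can make input accessibility sufficient for
output controllability, with no exceptional weights. One extra state per
edge is enough on every graph, and almost any local transfer functions of
the resulting orders will do. The count is exact on two-layer graphs and,
for complex weights, on acyclic graphs.

Three questions remain open. The first is the exact threshold for real
weights on a general graph, which by Remark~\ref{rem:real} can lie below
\eqref{eq:count}. Second, Theorem~\ref{thm:lower} uses the freedom to delete
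edges and to place the input. Fewer states may suffice when the driver nodes
are prescribed and all weights must be nonzero. Finally, our results concern
rank only, and give no estimate of the control energy.

\appendix[A dimension bound for families of rational curves]

We prove Proposition~\ref{prop:curves}. The plan is to construct a top-degree
differential form with few poles on a desingularization of $X$, and to
evaluate it on the deformations of a curve.

All varieties are complex. We write $K_Y$ for a canonical divisor of a
smooth variety $Y$, and snc for ``simple normal crossing''. We use the
following standard results, for which see \cite{Laz}.
\begin{enumerate}[{F}1)]
\item (Hironaka) Given an irreducible projective variety $X$ and a proper
closed subset, there is a birational morphism $Y\to X$, with $Y$ smooth and
projective, under which the preimage of the subset is an snc divisor.
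\item (Bertini) If $Y$ is smooth and projective, a general fiber of a
nonconstant morphism $Y\to\PP^1$ is smooth, and its union with a given snc
divisor is snc.
\item (Kawamata--Viehweg) If $Y$ is smooth and projective, and $L$ is a nef
and big $\mathbb Q$-divisor whose fractional part has snc support, then
$H^1(Y,K_Y+\lceil L\rceil)=0$.
\end{enumerate}

In the next three lemmas, $Y$ is a smooth irreducible projective variety of
dimension $d$, and $h=(h_1,\dots,h_r):Y\to(\PP^1)^r$ is a morphism with
$\dim h(Y)=d$. We assume that the union of the zero sets of the nonconstant
$h_j$ is an snc divisor. Let $H_j$ be a divisor in the class of
$h_j^*\mathcal O(1)$. For a set $\Ic$ of indices of nonconstant maps, let
$D_\Ic$ be the reduced divisor $\bigcup_{j\in\Ic}h_j^{-1}(0)$.

\begin{lemma}\label{lem:extend}
Suppose that $d\ge1$ and that $h(Y)$ is not a cylinder in a direction
$i\notin\Ic$. Let
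\[
Q=D_\Ic+\sum_{j\notin\Ic\cup\{i\}}m_jH_j
\]
with integers $m_j\ge1$. For any smooth divisor $W\subset Y$, the
restriction map
\[
H^0(Y,K_Y+W+Q)\to H^0(W,K_W+Q|_W)
\]
is surjective.
\end{lemma}
\begin{proof}
Let $\pi$ be the projection that forgets $z_i$. If $\dim\pi(h(Y))<d$, then
$h(Y)=\pi(h(Y))\times\PP^1$ by irreducibility, contrary to the assumption.
So $\pi\circ h$ is generically finite onto its image. For rational
$\varepsilon>0$, the $\mathbb Q$-divisor
\[
L=\varepsilon\sum_{j\in\Ic}h_j^*(0)+\sum_{j\notin\Ic\cup\{i\}}m_jH_j
\]
is the pullback of an ample class under $\pi\circ h$, and is thus nef and
big. For small $\varepsilon$, its fractional part is supported on $D_\Ic$
and $\lceil L\rceil=Q$. By F3, $H^1(Y,K_Y+Q)=0$. The claim follows from the
exact sequence of restriction to $W$ and the adjunction formula
$(K_Y+W)|_W=K_W$.
\end{proof}

\begin{lemma}\label{lem:flag}
Suppose that $h(Y)$ contains the origin and no axis. Then there is a set
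$\Ic$ of $d$ indices such that the maps $h_j$, $j\in\Ic$, are nonconstant
and pairwise distinct, and
\begin{equation}\label{eq:section}
H^0\Big(Y,\;K_Y+D_\Ic+\sum_{j\notin\Ic}H_j\Big)\neq0.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $d$. For $d=0$, take $\Ic=\emptyset$. For $d\ge1$,
choose $i$ with $h_i$ nonconstant. Let $X'$ be an irreducible component of
$h(Y)\cap\{z_i=0\}$ through the origin. It has dimension $d-1$, and some
irreducible component $W$ of $h_i^{-1}(0)$ maps onto it.

By the snc assumption, $W$ is smooth. If $h_j|_W$ is nonconstant, its zero
set is cut out by components of the snc divisor other than $W$. So these
zero sets form an snc divisor on $W$. Since $X'$ contains the origin and no
axis, the induction hypothesis applies to $(W,h|_W)$ and gives a set $\Ic'$
of $d-1$ indices. As $h_i|_W=0$, we have $i\notin\Ic'$, the map $h_i$
differs from all $h_j$ with $j\in\Ic'$, and $H_i|_W$ is trivial. Moreover,
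$D_{\Ic'}|_W$ is the corresponding reduced divisor on $W$. Hence
$K_W+Q|_W$ has a nonzero section, where
\[
Q=D_{\Ic'}+\sum_{j\notin\Ic'\cup\{i\}}H_j .
\]

A cylinder in direction $i$ through the origin contains the $i$-th axis, so
$h(Y)$ is not one. By Lemma~\ref{lem:extend}, $K_Y+W+Q$ has a nonzero
section. Finally, $W+D_{\Ic'}\le D_\Ic$ for $\Ic=\Ic'\cup\{i\}$, which gives
\eqref{eq:section}.
\end{proof}

We now allow axes, at the cost of one element of $\Ic$ for each.

\begin{lemma}\label{lem:axes}
Suppose that $d\geq1$ and all $h_j$ are nonconstant. Suppose also that
$h(Y)$ contains the origin, is not a cylinder in any direction, and contains
exactly $\kappa$ axes. Then \eqref{eq:section} holds for some $\Ic$ with
$|\Ic|\ge d-\kappa$.
\end{lemma}
\begin{proof}
Let $\Kc$ index the axes contained in $h(Y)$. Append to $h$ a second copy of
$h_i$ for each $i\in\Kc$. The image of the enlarged map contains no axis.
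For a duplicated coordinate this holds because the two copies are equal, and
for the others by the definition of $\Kc$.

Apply Lemma~\ref{lem:flag} to the enlarged map. The resulting index set
contains at most one member of each duplicated pair. Removing these members
leaves a set $\Ic$, disjoint from $\Kc$, with $|\Ic|\ge d-\kappa$. The
reduced zero divisor of each removed map is at most $h_i^*(0)$, which is
linearly equivalent to $H_i$. Therefore
\begin{equation}\label{eq:double}
K_Y+D_\Ic+\sum_{j\notin\Ic}m_jH_j
\end{equation}
has a nonzero section, where $j$ runs over the original indices, $m_j=2$ for
$j\in\Kc$, and $m_j=1$ otherwise.

We lower the coefficients one at a time. Suppose that $m_i=2$, and write
\eqref{eq:double} as $K_Y+Q+2H_i$. A general fiber $W$ of $h_i$ is smooth,
and the section does not vanish identically on it. Since $W$ is linearly
equivalent to $H_i$ and $H_i|_W$ is trivial, the restriction is a nonzero
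section of $K_W+Q|_W$. By Lemma~\ref{lem:extend}, $K_Y+Q+H_i$ has a nonzero
section. Repeating this for all $i\in\Kc$ gives \eqref{eq:section}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curves}]
Replace $M$ by the closure in $\Theta$ of the set of shifted designs
$g_\theta(s+\tau)$, with $\theta\in M$ and $\tau\in\CC$. This keeps $M$
irreducible, leaves $X$ unchanged, and does not decrease $\dim M$. We may
thus assume that $M$ is invariant under shifts.

The variety $X$ is irreducible and contains the origin, and no coordinate is
constant on it. Let $d=\dim X$, and let $h:Y\to X$ be given by F1 for the
subset of $X$ where some coordinate vanishes. Take $\Ic$ from
Lemma~\ref{lem:axes}. For general $c_j\in\CC$, the divisor
\[
D=D_\Ic+\sum_{j\notin\Ic}h_j^*(c_j)
\]
is reduced and snc by F2. By \eqref{eq:section}, there is a nonzero $d$-form
$\omega$ on $Y$ with at most logarithmic poles along $D$.

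The evaluation map $M\times\PP^1\to X$ is dominant, so it lifts to a
dominant rational map $f$ to $Y$. Over the smooth locus of $M$, the
indeterminacy locus of $f$ has codimension at least two, so its projection
is not dense in $M$. After replacing $M$ by a dense open subset, we may
assume that $M$ is smooth and that $f:M\times\PP^1\to Y$ is a morphism.

If $f(\theta,s)\in D$, then $s=\infty$ or $s$ is a root of the nonzero
polynomial
\[
\prod_{j\in\Ic}p_j(s)\prod_{j\notin\Ic}\big(p_j(s)-c_jq_j(s)\big).
\]
By strict properness, its degree is at most $\hat n-|\Ic|$. Shrinking $M$
again, we may assume that its degree and its number $k$ of distinct roots
are constant. The roots are then locally holomorphic functions
$\sigma_1(\theta),\dots,\sigma_k(\theta)$, and
\begin{equation}\label{eq:k}
k\le\hat n-|\Ic|\le\hat n-d+\kappa .
\end{equation}

Fix $\theta\in M$ such that, for some finite $s$, the map $f$ is a
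submersion at $(\theta,s)$ and $\omega$ is regular and nonzero at
$f(\theta,s)$. A general $\theta$ has this property. Write
$f_\theta=f(\theta,\cdot)$. Each tangent vector $v\in T_\theta M$ gives a
section $\partial_vf$ of the bundle $f_\theta^*T_Y$ on $\PP^1$.

The map $v\mapsto\partial_vf$ is injective. Indeed, $\partial_vf=0$ implies
$q_j\partial_vp_j=p_j\partial_vq_j$ for all $j$. Coprimality and
$\deg\partial_vq_j<\deg q_j$ then force
$\partial_vq_j=\partial_vp_j=0$.

Let $\Fc\subseteq f_\theta^*T_Y$ be the subsheaf generated by these
sections. By shift invariance, $\partial_sf$ is one of them. Since $f$ is a
submersion at a point of the curve, $\Fc$ has rank $d$. It is a globally
generated vector bundle on $\PP^1$, hence a direct sum of $d$ line bundles
of nonnegative degree. Consequently,
\begin{equation}\label{eq:h0}
\dim M\le\dim H^0(\PP^1,\Fc)=\deg\Fc+d.
\end{equation}

It remains to bound $\deg\Fc$. For $v_1,\dots,v_d\in T_\theta M$, consider
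the rational function of $s$ given by
\begin{equation}\label{eq:wedge}
\omega(\partial_{v_1}f,\dots,\partial_{v_d}f).
\end{equation}
Near $(\theta,\sigma_l(\theta))$, a local equation of any component of $D$
pulls back to a unit times a power of $s-\sigma_l$. So there
\[
f^*\omega=\omega_1+\frac{\mathrm d(s-\sigma_l)}{s-\sigma_l}\wedge\omega_2
\]
with $\omega_1,\omega_2$ holomorphic, and \eqref{eq:wedge} has at most a
simple pole at $\sigma_l(\theta)$. Near $(\theta,\infty)$, the same formula
holds with $1/s$ in place of $s-\sigma_l$. The form $\mathrm d(1/s)$
vanishes on vectors tangent to $M$, so \eqref{eq:wedge} is regular at
infinity. It is regular at all other points as well.

The wedge products of the sections $\partial_vf$ generate $\det\Fc$. Hence
$\omega$ defines a map of line bundles
\[
\det\Fc\to
\mathcal O_{\PP^1}\big(\sigma_1(\theta)+\dots+\sigma_k(\theta)\big),
\]
which is nonzero by the choice of $\theta$. Thus $\deg\Fc\le k$. Together
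with \eqref{eq:k} and \eqref{eq:h0}, this gives $\dim M\le\hat n+\kappa$.
\end{proof}

\end{document}
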